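# A Short Proof of the Target Controllability Conditions for Elementary Christmas Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peruzzo, Baggio and Ticozzi gave sufficient graph-theoretic conditions for structural target controllability of elementary Christmas trees, a class of single-input networks containing directed trees. We give a short, self-contained proof of their theorem. In a linear relation among rows of the output controllability matrix, we examine the nodes closest to the input. One of them has a row containing arbitrarily high powers of an edge weight that is absent from the other rows in the relation, which is impossible. The same argument yields a sufficient condition for arbitrary single-input, input-accessible networks.

## I. Introduction

Structural controllability, introduced by Lin [1], asks what can be deduced about the control of a linear network from its graph alone. When only some nodes have to be steered, the relevant property is structural target controllability [2], [3]. Two familiar sufficient conditions for it rely on different features of the graph: one on stems and cycles [4], the other on distances from the input [3].

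Peruzzo, Baggio and Ticozzi [5] combined these features in a criterion for networks that they call elementary Christmas trees. Their proof, the only one we know of, computes every entry of the output controllability matrix and puts the matrix in block-diagonal form. It then rescales each block, reduces it by an ordered sequence of row operations, and extracts a Vandermonde submatrix from what remains.

**Contribution.** We prove the main theorem of [5], with the same hypotheses and conclusion, without a formula for the rows, row reduction, a determinant evaluation, or a choice of weights. The proof uses a congruence for walk lengths, an extremal choice of one node, and a comparison of degrees in one variable. Since it needs so little of the Christmas tree structure, it also gives a sufficient condition for general single-input, input-accessible networks.

**Organization.** Sec. II sets up the model, and Sec. III recalls target controllability and the earlier ideas on which we draw. Sec. IV defines Christmas trees. Sec. V contains the proof, its extension and an example. Sec. VI concludes.

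**Notation.** We write $[v]_x$ for entry $x$ of a vector $v$. The degree of a polynomial $f$ in the variable $z$ is $\deg_z f$, with $\deg_z 0=-\infty$.

## II. Preliminaries

Consider the single-input system

$$\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t), \tag{1}$$

with $n$ states and $p$ outputs. The system is *structured*: each entry of $A$ and $B$ is either zero or a free parameter. We regard the parameters as independent indeterminates.

The graph $\mathcal G$ of (1) has an input node $u$ and state nodes $\mathcal X=\{1,\dots,n\}$. It has an edge $(i,j)$ of weight $A_{ji}$ when $A_{ji}\neq0$, and an edge $(u,j)$ of weight $B_j$ when $B_j\ne0$. A *walk* (a path in the terminology of [5]) follows directed edges and may repeat nodes. Its length is its number of edges, and its weight is the product of their weights. A *cycle* is a closed walk of positive length with no other repeated node.

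The system is *input accessible* if every state node can be reached from $u$. In that case, the *distance* $\ell_{\min}(x)$ is the least length of a walk from $u$ to $x$, with $\ell_{\min}(u)=0$. A node is *backward-connected* to a cycle $\gamma$ if it lies on $\gamma$ or can be reached from $\gamma$.

For $x\in\mathcal X$ and $k\ge1$, put

$$w_x(k)=[A^{k-1}B]_x .$$

By the rule for matrix multiplication, $w_x(k)$ is the sum of the weights of all walks of length $k$ from $u$ to $x$. Each weight is a monomial with coefficient $1$, so no cancellation occurs in this sum.

## III. Structural target controllability and existing results

Let $\mathcal T\subseteq\mathcal X$ be a set of $p$ target nodes, and let $C$ select their states. The output controllability matrix is

$$\mathcal R_k=C\,[\,B\ \ AB\ \cdots\ A^{k-1}B\,].$$

Its row indexed by $t\in\mathcal T$ is $(w_t(1),\dots,w_t(k))$.

**Definition 1 (Structural target controllability).** The set $\mathcal T$ is *structurally target controllable* if, for some real values of the parameters and some $k\geq n$, the matrix $\mathcal R_k$ has rank $p$.

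For general directed networks, Murota and Poljak [2] gave bounds on the generic rank of this matrix. For input-accessible systems, Hosoe's theorem [4] shows that it is enough to cover the targets by disjoint cycles and stems, a stem being a walk from an input with no repeated node. With a single input, it is also enough that the targets have distinct distances. This is the $k$-walk condition of Gao et al. [3], extended by van Waarde, Camlibel and Trentelman [6].

We use none of these results, but we do borrow ideas. Looking at the first nonzero entry of a row is the idea behind [3] and [6]. That different cycles contribute independent modes goes back to [1], [4]. It appears through distinct poles in [7] and through a Vandermonde matrix in [5]. Computing generic ranks over a field of rational functions is standard [8]. What we add is the extremal choice in Step 2 below, which reduces the problem to one node and one cycle, so that counting degrees is enough.

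## IV. Christmas trees

The definitions in this section are those of [5].

**Definition 2 (Elementary Christmas tree).** A single-input, input-accessible system is a *Christmas tree* if:

- C1) no state node lies on two cycles;
- C2) every cycle contains exactly one node of in-degree 2;
- C3) every remaining state node has in-degree 1.

It is *elementary* if, in addition:

- C4) all cycles have a common length $r\ge1$;
- C5) no state node is backward-connected to two cycles.

If there are no cycles, we set $r=1$. The *periodic classes* are

$$\mathcal X_i=\{x\in\mathcal X:\ \ell_{\min}(x)\equiv i \pmod r\},\qquad i=0,\dots,r-1 .$$

A node $v$ is a *child* of a node $x$ if both are backward-connected to the same cycle and $\ell_{\min}(v)=\ell_{\min}(x)+r$.

## V. Target controllability of elementary Christmas trees

We need one fact about the graph. It is essentially property P1, which is stated without proof in [5].

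**Lemma 1 (Walk lengths).** *In a Christmas tree satisfying C4, every walk from $u$ to a state node $x$ has length congruent to $\ell_{\min}(x)$ modulo $r$.*

*Proof.* It suffices to show that $\ell_{\min}(x)\equiv\ell_{\min}(y)+1 \pmod r$ for every edge $(y,x)$. Equality holds if the edge ends a shortest walk from $u$ to $x$, and in particular if $x$ has in-degree 1.

Otherwise $x$ has in-degree 2 and lies on a cycle whose other nodes have in-degree 1. Its predecessor $v$ on this cycle therefore has $\ell_{\min}(v)=\ell_{\min}(x)+r-1$. So the congruence holds for the edge $(v,x)$. This edge does not end a shortest walk to $x$, hence the other edge into $x$ does. ∎

Given $\mathcal T\subseteq\mathcal X$, let $\mathcal T_i=\mathcal T\cap\mathcal X_i$. As in [5], let $\mathcal T_i^c$ consist of the nodes of $\mathcal T_i$ that are backward-connected to a cycle and have no child in $\mathcal T_i$, and let $\mathcal T_i^a=\mathcal T_i\setminus\mathcal T_i^c$.

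**Theorem 1 ([5, Theorem 1]).** *In an elementary Christmas tree, a set $\mathcal T\subseteq\mathcal X$ is structurally target controllable if, for each $i=0,\dots,r-1$:*

1. *the nodes of $\mathcal T_i^a$ have pairwise distinct distances;*
2. *no two nodes of $\mathcal T_i^c$ are backward-connected to the same cycle.*

*Proof.* Suppose that $\mathcal T$ is not structurally target controllable.

*Step 1: a relation within one class.* Every $p\times p$ minor of $\mathcal R_n$ vanishes for all parameter values, so the rows of $\mathcal R_n$ are dependent over the field of rational functions in the parameters. Clearing denominators gives polynomials $\lambda_s$, not all zero, with $\sum_{s\in\mathcal T}\lambda_sw_s(k)=0$ for $k\le n$. By the Cayley–Hamilton theorem, this holds for all $k$.

Choose $i$ such that $\mathcal S=\{s\in\mathcal T_i:\lambda_s\ne0\}$ is nonempty. By Lemma 1, $w_s(k)=0$ unless $k\equiv\ell_{\min}(s)\pmod r$, so the relation holds for each class separately:

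$$\sum_{s\in\mathcal S}\lambda_s\,w_s(k)=0\qquad\text{for all }k\ge1. \tag{2}$$

*Step 2: a cycle that reaches only one node of $\mathcal S$.* Let $d$ be the least distance of a node in $\mathcal S$. For $k=d$, the nonzero terms of (2) are exactly those with $\ell_{\min}(s)=d$, so there are at least two such nodes. By condition 1, one of them, say $t$, belongs to $\mathcal T_i^c$. Let $\gamma$ be the cycle to which $t$ is backward-connected.

Among the nodes of $\mathcal T_i$ backward-connected to $\gamma$, any node of greatest distance has no child in $\mathcal T_i$. It thus belongs to $\mathcal T_i^c$, and equals $t$ by condition 2. All the others have distance less than $d$, and so lie outside $\mathcal S$. Hence $t$ is the only node of $\mathcal S$ backward-connected to $\gamma$.

*Step 3: comparing degrees.* Let $z$ be the weight of an edge of $\gamma$. For $s\in\mathcal S\setminus\{t\}$, no walk to $s$ uses this edge, so $w_s(k)$ does not involve $z$. Then (2) gives

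$$\deg_z\big(\lambda_t\,w_t(k)\big)\le\max_{s\in\mathcal S}\deg_z\lambda_s\qquad\text{for all }k\ge1 .$$

But $\lambda_t\neq0$, and a walk from $u$ to $t$ can go around $\gamma$ any number of times. The left-hand side is therefore unbounded in $k$, a contradiction. ∎

The proof applies beyond Christmas trees. Take any single-input, input-accessible system and any integer $r\ge1$ for which the conclusion of Lemma 1 holds; $r=1$ is always allowed. Define the periodic classes as before. Call a target $t$ *outermost* if it is backward-connected to a cycle $\gamma$ such that every other target in its class that is backward-connected to $\gamma$ has smaller distance than $t$.

**Corollary 1.** *For such a system and such an $r$, a set $\mathcal T\subseteq\mathcal X$ is structurally target controllable if its nodes that are not outermost have pairwise distinct distances.*

*Proof.* Steps 1 and 3 are unchanged. In Step 2, one of the two nodes at distance $d$ is outermost. Call it $t$, and take $\gamma$ from the definition. Every other node of $\mathcal S$ lies in the class of $t$ and has distance at least $d$, so it is not backward-connected to $\gamma$. ∎

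**Remark 1.** Corollary 1 contains the $k$-walk condition. By Lemma 1, it also applies, with $r$ the cycle length, to Christmas trees that satisfy C4 but not C5.

**Remark 2.** Our proof shows that some maximal minor of $\mathcal R_n$ is a nonzero polynomial. Thus almost all real weights work, including choices with every weight nonzero. The computation in [5] also identifies such weights explicitly. This is not part of the statement of Theorem 1, and our argument does not provide it.

**Example 1.** The network of [5, Example 3] consists of the chains $u\to1\to\cdots\to6$ and $u\to7\to\cdots\to12$, the branch $8\to13\to14$, and the edges $(3,2)$ and $(9,8)$. Here $r=2$. Take $\mathcal T=\{1,2,4,5,6,11,13,14\}$ and consider a relation among its rows.

The targets $2,4,14,6$ have the even distances $2,4,4,6$. Column $k=2$ gives $\lambda_2=0$. Among these targets, only node $14$ is backward-connected to the cycle through $8$ and $9$, so Step 3 gives $\lambda_{14}=0$. Columns $4$ and $6$ then give $\lambda_4=\lambda_6=0$.

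The targets $1,13,5,11$ have the odd distances $1,3,5,5$. Columns $1$ and $3$ give $\lambda_1=\lambda_{13}=0$. Nodes $5$ and $11$ are backward-connected to different cycles, so Step 3 gives $\lambda_5=\lambda_{11}=0$. Hence $\mathcal T$ is structurally target controllable. △

## VI. Conclusions

The criterion of [5] for elementary Christmas trees follows from two observations. A linear relation among rows needs at least two nodes at its least distance, and no cycle can reach exactly one of its nodes. The hypotheses of the theorem make these requirements incompatible.

The conditions obtained in this way are only sufficient. For instance, the set $\{2,6,8,12\}$ in Example 1 is reported in [5] to be structurally target controllable, yet it satisfies the hypotheses of neither Theorem 1 nor Corollary 1. We have not addressed the complete characterization asked for in [5].

## References

[1] C.-T. Lin, "Structural controllability," *IEEE Trans. Automat. Control*, vol. 19, pp. 201–208, 1974.

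[2] K. Murota and S. Poljak, "Note on a graph-theoretic criterion for structural output controllability," *IEEE Trans. Automat. Control*, vol. 35, pp. 939–942, 1990.

[3] J. Gao, Y.-Y. Liu, R. M. D'Souza, and A.-L. Barabási, "Target control of complex networks," *Nature Communications*, vol. 5, art. 5415, 2014.

[4] S. Hosoe, "Determination of generic dimensions of controllable subspaces and its application," *IEEE Trans. Automat. Control*, vol. 25, pp. 1192–1196, 1980.

[5] M. Peruzzo, G. Baggio, and F. Ticozzi, "Finding conditions for target controllability under Christmas trees," arXiv:2504.17406, 2025.

[6] H. J. van Waarde, M. K. Camlibel, and H. L. Trentelman, "A distance-based approach to strong target control of dynamical networks," *IEEE Trans. Automat. Control*, vol. 62, 2017; arXiv:1608.02256.

[7] N. J. Cowan, E. J. Chastain, D. A. Vilhena, J. S. Freudenberg, and C. T. Bergstrom, "Nodal dynamics, not degree distributions, determine the structural controllability of complex networks," *PLoS ONE*, vol. 7, e38398, 2012; arXiv:1106.2573.

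[8] K. Murota, *Matrices and Matroids for Systems Analysis*. Springer, 2000.
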